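\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\profit}{\textnormal{profit}}

\title{Generalization Guarantees for Piecewise-Linear Profit:\\ A Proof by Halving the Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balcan, Sandholm, and Vitercik studied mechanism classes with $d$ parameters whose profit, for each vector of buyers' values, is linear between $t$ hyperplanes. They showed that average profit over $N$ samples approaches expected profit, uniformly over the class, at rate $\sqrt{d\log(4dt)/N}$. Their proof counts cells of hyperplane arrangements to bound a pseudo-dimension, then invokes a theorem that rests on packing bounds and chaining. We give a direct proof by two short inductions. The first produces a random region of parameters on which half of the samples have linear profit. The second handles that half by Cauchy--Schwarz and recurses on the rest. The only results we import are symmetrization and the bounded differences inequality. The leading constant drops from $360$ to $30$.
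\end{abstract}

\section{Introduction}

A seller who tunes prices or auction parameters on past data needs to know that the profit she measures will persist on new buyers. Profit is discontinuous in the parameters, since a small price increase can lose a sale, so she cannot simply argue on a fine grid of parameters.

Balcan, Sandholm, and Vitercik~\cite{BSV} observed that many pricing, auction, and lottery classes are \emph{$(d,t)$-delineable}: once the buyers' values are fixed, $t$ hyperplanes cut the $d$-dimensional parameter space into pieces on which profit is linear. Their main theorem says that if profit is bounded by $U$, then with probability $1-\delta$ over $N$ samples, every mechanism in such a class has average profit within
\begin{equation}\label{eq:BSV}
120U\sqrt{\frac{9d\log(4dt)}{N}}+4U\sqrt{\frac{2\ln(4/\delta)}{N}}
\end{equation}
of its expected profit.

Their proof begins with a short count of cells. A union bound over these cells would leave a $\log N$ term under the first square root. To obtain~\eqref{eq:BSV}, the count is converted into a pseudo-dimension bound and passed to the sharp uniform convergence theorem for pseudo-dimension, whose proof contains most of the work. That theorem is built for arbitrary function classes, which suggests a question:

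\smallskip
\noindent\emph{Does piecewise linearity yield the guarantee directly, without the theory of pseudo-dimension?}

\subsection{Our contributions}

\paragraph{A direct proof.} We show that it does. By symmetrization, it suffices to bound the correlation $R(N)$ between $N$ profit functions and random signs. We construct a random region that contains any given parameter vector with probability at least $(4dt)^{-4d}$, and on which half of the profit functions are linear. This probability does not depend on $N$, so we obtain
\[
R(N)\le R(N/2)+O\Bigl(U\sqrt{Nd\ln(4dt)}\Bigr),
\]
and no $\log N$ term ever arises. Table~\ref{tab:compare} compares the ingredients of the two proofs.

\paragraph{A slightly stronger guarantee.} Theorem~\ref{thm:main} improves both constants in~\eqref{eq:BSV}. It also accounts for parameters lying on the hyperplanes, where buyers are indifferent.

\begin{table}[h]
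\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Ingredient} & \textbf{Proof in \cite{BSV}} & \textbf{Our proof}\\\midrule
Symmetrization and bounded differences & inside the cited theorem & cited\\
Number of cells in an arrangement & cited, used twice & not used\\
Witnesses, shattering, solving for the pseudo-dimension & used & not used\\
Packing bound from pseudo-dimension & inside the cited theorem & not used\\
Chaining and the entropy integral & inside the cited theorem & not used\\
Two inductions (Lemmas~\ref{lem:rad} and~\ref{lem:guess}) & not used & proved in full\\\bottomrule
\end{tabular}
\caption{What each proof of the generalization guarantee depends on.}\label{tab:compare}
\end{table}

\subsection{Related research}

\subsubsection{Generalization guarantees from piecewise structure}
Morgenstern and Roughgarden~\cite{MR} bounded the pseudo-dimension of several simple multi-item auction classes. Balcan et al.~\cite{BDDKSV} extended the argument of~\cite{BSV} to general piecewise-structured functions, replacing the cell count by Sauer's lemma for a dual class. Other extensions use real algebraic geometry~\cite{BIW,LNN,NN}. All of these bound a pseudo-dimension and then invoke the general convergence theorem. The recent sharp bound of Alon, Hanneke, Moran, and Waknine~\cite{AHMW} for real-valued classes also proceeds by covering and chaining. They round fractional covers to ordinary ones. Our random region is a fractional cover too, but it needs no rounding.

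\subsubsection{Cuttings and containers}
Our geometric ideas come from computational geometry. Covering space by regions that few hyperplanes cross, and recursing on the hyperplanes that do, is the method of \emph{cuttings}~\cite{Clarkson,CF}. Describing a region by one floor and one ceiling per coordinate is \emph{vertical decomposition}, a relative of Fourier--Motzkin elimination. Ezra, Har-Peled, Kaplan, and Sharir~\cite{EHKS} exploit the fact that only $2d$ hyperplanes define such a region.

The closest statement to our Lemma~\ref{lem:guess} is the container lemma for halfspaces of Braverman, Kol, Moran, and Saxena~\cite{BKMS}, which they prove using the $\varepsilon$-net theorem and a triangulation of a dual polytope. Ours is a fractional form of it, for which picking the floors and ceilings at random is enough. We do not rely on any of these results.

\section{Preliminaries and notation}

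A mechanism class $\cM$ is indexed by vectors $p$ in a set $P\subseteq\R^d$. We write $\profit_v(p)$ for the profit of mechanism $p$ when the buyers' values are $v$. Values are drawn from an unknown distribution $\cD$, and $|\profit_v(p)|\le U$ for all $p\in P$ and all $v$ in its support. This includes the usual case of profit in $[0,U]$. As is customary, we assume that suprema over $P$ are measurable. The supremum of a nonnegative function over the empty set is $0$.

A \emph{halfspace} is a set $\{h>0\}$ or $\{h\ge0\}$ with $h$ affine. We allow constant $h$, so $\emptyset$ and $\R^d$ are halfspaces. The \emph{faces} of hyperplanes $\{h_1=0\},\dots,\{h_t=0\}$ are the classes of points with the same signs, in $\{-,0,+\}$, under $h_1,\dots,h_t$. Throughout, $\sigma_1,\sigma_2,\dots$ are independent uniform signs in $\{-1,1\}$, independent of everything else.

\section{Generalization guarantees}\label{sec:main}

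\begin{definition}[\cite{BSV}]
For independent samples $v_1,\dots,v_N\sim\cD$, let
\[
\Phi=\sup_{p\in P}\Bigl|\frac1N\sum_{i=1}^N\profit_{v_i}(p)-\E_{v\sim\cD}[\profit_v(p)]\Bigr|.
\]
A function $\epsilon_{\cM}$ is a \emph{generalization guarantee} for $\cM$ if $\Pr[\Phi>\epsilon_{\cM}(N,\delta)]<\delta$ for all $N\ge1$, all $\delta\in(0,1)$, and all $\cD$ as above.
\end{definition}

\subsection{Piecewise-linear structure}

The idea of the proof is already visible with one parameter.

\begin{example}\label{ex:price}
One buyer is offered one item at price $p$, so $\profit_v(p)=p\cdot\mathbf 1\{p\le v\}$. Let $u$ be a median of the sampled values. On the region $p\le u$, every sample with $v_i\ge u$ has profit $p$. On the region $p>u$, every sample with $v_i\le u$ has profit $0$. However large the sample is, two regions suffice to make half of its profit functions linear.
\end{example}

\begin{definition}[Delineability~\cite{BSV}]\label{def:del}
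Let $d,t\ge1$. A function on $P\subseteq\R^d$ is \emph{$t$-piecewise affine} if there are $t$ hyperplanes such that, for each of their faces $C$, it agrees with an affine function on $P\cap C$. The class $\cM$ is \emph{$(d,t)$-delineable} if $\profit_v$ is $t$-piecewise affine for every $v$.
\end{definition}

\begin{remark}
The wording in~\cite{BSV} refers to the connected components of $P$ minus the hyperplanes. The proof there treats these as cells of the arrangement and disregards parameters on the hyperplanes. Some convention on these points is necessary. Definition~\ref{def:del} uses sign patterns, as later work does~\cite{BDDKSV,NN}, and it allows buyers to break ties by any fixed priority order. Appendix~\ref{app:boundary} shows that our theorem also holds under the convention implicit in the original proof.
\end{remark}

\subsection{Two standard inequalities}

\begin{fact}[Symmetrization {\cite[Lemma 2.3.1]{VW}}]\label{fact:sym}
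For i.i.d.\ $v_1,\dots,v_N$ and a uniformly bounded class $\mathcal G$ of functions,
\[
\E\sup_{g\in\mathcal G}\Bigl|\sum_{i=1}^N\bigl(g(v_i)-\E g(v_i)\bigr)\Bigr|\le 2\,\E\sup_{g\in\mathcal G}\Bigl|\sum_{i=1}^N\sigma_ig(v_i)\Bigr|.
\]
\end{fact}

\begin{fact}[Bounded differences~\cite{McD}]\label{fact:bd}
Let $Z$ be a function of $N$ independent random variables that changes by at most $c$ when any one of them changes. Then $\E e^{\lambda(Z-\E Z)}\le e^{\lambda^2c^2N/8}$ for all $\lambda>0$. Consequently, $\Pr\bigl[Z>\E Z+c\sqrt{(N/2)\ln(1/\beta)}\bigr]\le\beta$ for all $\beta\in(0,1)$.
\end{fact}

\subsection{Main theorem}

\begin{theorem}\label{thm:main}
Every $(d,t)$-delineable class $\cM$ has the generalization guarantee
\[
\epsilon_{\cM}(N,\delta)=30U\sqrt{\frac{d\ln(4dt)}{N}}+U\sqrt{\frac{2\ln(2/\delta)}{N}}.
\]
In particular, it has the guarantee~\eqref{eq:BSV}, whether $\log$ there is binary or natural.
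\end{theorem}

\begin{proof}
Fact~\ref{fact:sym} and Lemma~\ref{lem:rad} below, applied to $f_i=\profit_{v_i}/U$, give $\E\Phi\le30U\sqrt{d\ln(4dt)/N}$. Now apply Fact~\ref{fact:bd} to $\Phi$ with $c=2U/N$ and $\beta=\delta/2$.
\end{proof}

\begin{lemma}\label{lem:rad}
Let $D=d\ln(4dt)$. For any $P\subseteq\R^d$ and any $t$-piecewise affine $f_1,\dots,f_N:P\to[-1,1]$,
\[
\E\sup_{p\in P}\Bigl|\sum_{i=1}^N\sigma_if_i(p)\Bigr|\le15\sqrt{ND}.
\]
\end{lemma}

To prove this we need a substitute for the median in Example~\ref{ex:price}. The next lemma says that, without seeing a point, we can guess almost all of the halfspaces that contain it.

\begin{lemma}\label{lem:guess}
Let $A_1,\dots,A_m$ be halfspaces in $\R^d$, let $S(p)=\{j:p\in A_j\}$, and let $k\ge1$ be an integer. There is a random set $J\subseteq\{1,\dots,m\}$ such that for every $p\in\R^d$,
\[
\Pr\bigl[J\subseteq S(p)\text{ and }|S(p)\setminus J|\le2d(k-1)\bigr]\ge\Bigl(1+\frac m{2k}\Bigr)^{-2d}.
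\]
\end{lemma}

\begin{proof}
We induct on $d$. If $d=0$, there is only one point $p$, and we take $J=S(p)$. Otherwise, write points as $(x,y)\in\R^{d-1}\times\R$, and let $A(x)=\{y:(x,y)\in A\}$ be the section of a set $A$ at $x$. Call $A_j$ a \emph{floor}, \emph{ceiling}, or \emph{wall} according to whether the coefficient of $y$ in its inequality is positive, negative, or zero.

Pick $F$ uniformly from a list of all the floors and $k$ copies of $\R^d$. Independently, pick $G$ uniformly from a list of all the ceilings and $k$ copies of $\R^d$. Eliminate $y$ by setting
\[
A_j'=\begin{cases}
\{x:F(x)\subseteq A_j(x)\}&\text{if $A_j$ is a floor,}\\
\{x:G(x)\subseteq A_j(x)\}&\text{if $A_j$ is a ceiling,}\\
\{x:A_j(x)=\R\}&\text{if $A_j$ is a wall.}
\end{cases}
\]
Each $A_j'$ is a halfspace in $\R^{d-1}$. This is clear for a wall, and a comparison with a copy of $\R^d$ gives $\emptyset$. In the remaining cases we compare two rays with the same direction, which is a weak or strict inequality between their endpoints, and the endpoints are affine in $x$. Draw $J$ by applying the induction hypothesis to $A_1',\dots,A_m'$.

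Now fix $p=(x,y)$. In each list, at least $k$ entries contain $p$, and their sections at $x$ are nested. Among these entries, call the $k$ with the smallest sections \emph{good}, breaking ties arbitrarily. The two lists have total length at most $m+2k$, so $F$ and $G$ are both good with probability at least $k^2/(k+m/2)^2=(1+\frac m{2k})^{-2}$. Suppose that they are, and let $A_j$ be a floor.
\begin{itemize}
\item If $x\in A_j'$, then $y\in F(x)\subseteq A_j(x)$, so $p\in A_j$.
\item If $p\in A_j$ but $x\notin A_j'$, then $A_j(x)\subsetneq F(x)$, so $A_j$ is one of the other $k-1$ good entries in its list.
\end{itemize}
The same holds for ceilings, and for walls $x\in A_j'$ is equivalent to $p\in A_j$. Hence $S'=\{j:x\in A_j'\}$ is a subset of $S(p)$ that omits at most $2(k-1)$ of its elements. Given any good $F$ and $G$, with probability at least $(1+\frac m{2k})^{-2(d-1)}$ the set $J$ is a subset of $S'$ that omits at most $2(d-1)(k-1)$ more. Multiplying the two probabilities completes the induction.
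\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rad}]
We use strong induction on $N$, for all sets $P$ at once. The case $N=0$ is trivial, so let $N\ge1$. For $Q\subseteq P$, write $Z(Q)=\sup_{p\in Q}|\sum_i\sigma_if_i(p)|$.

\smallskip
\emph{Step 1: a random region.} Each hyperplane bounds four halfspaces, two open and two closed. Thus each $f_i$ contributes $4t$ halfspaces, and the intersection of those that contain a point $p$ is the face of $p$ for $f_i$. Apply Lemma~\ref{lem:guess} to all $m=4tN$ halfspaces, listed with repetition, with $k=\lceil N/(4d)\rceil$. Then
\[
2d(k-1)\le N/2\qquad\text{and}\qquad 1+\frac m{2k}\le1+8dt\le(4dt)^2.
\]
Let $Q=P\cap\bigcap_{j\in J}A_j$. For each $p\in P$, with probability at least $(4dt)^{-4d}=e^{-4D}$, the set $J$ is a subset of $S(p)$ that omits at most $N/2$ of its elements. In that event $p\in Q$, and at least $N/2$ of the functions have no halfspace indexed by $S(p)\setminus J$. Each of these functions is affine on $Q$, because $Q$ lies in one of its faces.

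Replace $Q$ by $\emptyset$ whenever fewer than $N/2$ of the functions are affine on it. Now at least $N/2$ of the functions are always affine on $Q$, and still
\begin{equation}\label{eq:cover}
\Pr[p\in Q]\ge e^{-4D}\qquad\text{for every }p\in P.
\end{equation}

\emph{Step 2: the bound on one region.} Fix an outcome $Q$, and let $I$ index the functions that are affine on it. For $p\in Q$, the vectors $(f_i(p))_{i\in I}$ have length at most $\sqrt N$ and lie in a common linear subspace of dimension at most $d+1\le 2D$. Let $\Pi$ be the orthogonal projection onto this subspace and let $\sigma_I=(\sigma_i)_{i\in I}$. Since $\E\|\Pi\sigma_I\|^2=\operatorname{tr}\Pi\le2D$, Cauchy--Schwarz gives
\[
\E_\sigma\sup_{p\in Q}\Bigl|\sum_{i\in I}\sigma_if_i(p)\Bigr|\le\sqrt N\;\E\|\Pi\sigma_I\|\le\sqrt{2ND}.
\]
At most $N/2$ functions remain, and the induction hypothesis applies to them. Therefore
\begin{equation}\label{eq:region}
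\E_\sigma Z(Q)\le\sqrt{2ND}+15\sqrt{ND/2}=17\sqrt{ND/2}.
\end{equation}

\emph{Step 3: averaging over regions.} Let $\lambda>0$. For fixed signs and any $p\in P$, inequality~\eqref{eq:cover} gives $\E_Q\,e^{\lambda Z(Q)}\ge e^{-4D}e^{\lambda|\sum_i\sigma_if_i(p)|}$. Taking the supremum over $p$ yields $e^{\lambda Z(P)}\le e^{4D}\,\E_Q\,e^{\lambda Z(Q)}$. Flipping one sign changes $Z(Q)$ by at most $2$, so by Jensen's inequality, Fact~\ref{fact:bd}, and~\eqref{eq:region},
\[
e^{\lambda\E_\sigma Z(P)}\le e^{4D}\,\E_Q\E_\sigma e^{\lambda Z(Q)}\le\exp\Bigl(4D+17\lambda\sqrt{ND/2}+\lambda^2N/2\Bigr).
\]
Take logarithms, divide by $\lambda$, and set $\lambda=\sqrt{8D/N}$. This gives $\E_\sigma Z(P)\le21\sqrt{ND/2}\le15\sqrt{ND}$.
\end{proof}

\section{Comparison of our proof to prior research}

The proof in~\cite{BSV} counts the cells formed by all $Nt$ hyperplanes using Buck's theorem~\cite{Buck}. It counts again inside each cell after adding one threshold hyperplane per sample, and solves the resulting inequality for the pseudo-dimension. The theorem it then cites, credited there to Pollard~\cite{Pollard} and Dudley~\cite{Dudley}, turns that dimension into packing bounds at every scale, chains the corresponding nets, and finishes with Facts~\ref{fact:sym} and~\ref{fact:bd}. The later frameworks~\cite{BDDKSV,BIW,LNN,NN} generalize the count and keep the remaining steps. The count itself is short, and we do not claim to shorten it. Our saving is that two inductions replace the count together with all the theory between it and those two facts.

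The estimates within our induction are familiar. Step 2 uses the usual bound for a finite-dimensional linear class. Step 3 is the exponential moment argument behind Massart's finite class lemma~\cite{Massart}, applied to suprema over regions, much as in Maurer, Pontil, and Romera-Paredes~\cite{MPR}. The recursion does the job that chaining does in the classical proof, but it requires no metric, nets, or approximating functions. Inside a region, half of the sample is exactly affine and the other half is a smaller instance of the same problem. We are not aware of an earlier proof of the guarantee along these lines.

The intermediate pseudo-dimension bound of~\cite{BSV} plays no role in our proof. For readers who want it, Appendix~\ref{app:pdim} recovers it from the case $k=1$ of Lemma~\ref{lem:guess}.

\section{Conclusion}

We proved the generalization guarantee for delineable mechanism classes by one induction on the number of parameters and one on the number of samples. The first uses linearity only to ensure that eliminating a coordinate turns halfspaces into halfspaces. With polynomial boundaries, elimination raises degrees, and it would be interesting to find an equally direct argument in that setting.

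\appendix
\section{Additional details about Section~\ref{sec:main}}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\subsection{Parameters on the hyperplanes}\label{app:boundary}

Linearity on the connected components of $P$ minus the hyperplanes, taken literally, implies no guarantee. Let buyer 1's value be uniform on $[0,1]$ and let buyer 2's value be $1$. For each finite $T\subseteq[0,1]$, consider the mechanism that offers the item to buyer 2 at price $1$ exactly when buyer 1's value lies in $T$. For this class, $\Phi=1$ on every sample. Yet the class can be indexed by the points of a line in $\R^2$, and removing that line makes the condition vacuous. It can also be indexed by a Cantor set, whose connected components are single points.

The count in~\cite{BSV} rules out such examples by implicitly assuming two things.
\begin{enumerate}
\item Each $\profit_v$ is affine on $P\cap C$ for every \emph{open} cell $C$ of its $t$ hyperplanes. For convex $P$, this is exactly the condition on connected components.
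\item For every finite set $V$ of valuation vectors and all thresholds $(z_v)_{v\in V}$, each pattern $\{v\in V:\profit_v(p)>z_v\}$ attained on $P$ is also attained on $P^\circ$, the set $P$ minus the hyperplanes of $V$.
\end{enumerate}

\begin{corollary}
Theorem~\ref{thm:main} also holds with these two conditions in place of Definition~\ref{def:del}.
\end{corollary}

\begin{proof}
Let $V$ be the set of sampled vectors. By the first condition, Lemma~\ref{lem:rad} applies on $P^\circ$. It therefore suffices to show that every linear combination $g=\sum_{v\in V}c_v\,\profit_v$ has the same supremum on $P^\circ$ as on $P$. Given $p\in P$ and $\eta>0$, set $z_v=\profit_v(p)-\eta$ if $c_v\ge0$, and $z_v=\profit_v(p)+\eta$ otherwise. By the second condition, some $p'\in P^\circ$ has the same pattern as $p$. Then $g(p')\ge g(p)-\eta\sum_v|c_v|$, and we let $\eta\to0$.
\end{proof}

\subsection{The pseudo-dimension bound}\label{app:pdim}

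The pseudo-dimension of $\cM$ is the largest $N$ for which there are $v_1,\dots,v_N$ and $z_1,\dots,z_N$ such that the pattern $\{i:\profit_{v_i}(p)>z_i\}$ takes all $2^N$ values as $p$ ranges over $P$. The following proof is the two-level count of~\cite{BSV}, with Lemma~\ref{lem:guess} in place of Buck's theorem.

\begin{corollary}
A $(d,t)$-delineable class has pseudo-dimension at most $9d\log_2(4dt)$.
\end{corollary}

\begin{proof}
With $k=1$, Lemma~\ref{lem:guess} gives $\Pr[J=S(p)]\ge(1+m/2)^{-2d}$ for all $p$, so $S(p)$ takes at most $(1+m/2)^{2d}$ values. The $Nt$ hyperplanes of $N$ samples bound $2Nt$ open halfspaces, so they have at most $(1+Nt)^{2d}$ faces. On each face the $N$ profit functions are affine, so at most $(1+N/2)^{2d}$ patterns occur there.

Suppose that all $2^N$ patterns occur and that $s=N/d\ge9\log_2(4dt)$. Then $N\ge s\ge18$, so $(1+Nt)(1+N/2)\le(Nt)^2$ and $s/4\le2^{s/8}$. Taking $d$th roots in the count gives
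\[
2^s\le(Nt)^4=(s/4)^4(4dt)^4\le2^{s/2}\,2^{4s/9}<2^s,
\]
a contradiction.
\end{proof}

\end{document}
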